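# Identification of Lévy processes from exponential functionals on a finite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_T=\int_0^Te^{-\xi_t}dt$, where $\xi$ is a Lévy process. For $T=\infty$, inference on the Lévy triplet of $\xi$ rests on a recursion for the moments of $A_\infty$. We ask whether the law of $A_T$ determines the triplet when $T$ is a single finite deterministic time. We prove that it does if $A_T$ has finite moments of all positive orders, however fast they grow. No finite order suffices: for all $p$ and $d$ there is a $d$-parameter family of compound Poisson processes, with two-sided jumps and exponential moments of order $p$, along which the law of $A_T$ is constant.

## 1. Introduction

Let $\xi=(\xi_t)_{t\ge0}$ be a real Lévy process with triplet $(c,\sigma,\nu)$ and Laplace exponent $\psi(s)=-\log\mathbb E[e^{-s\xi_1}]$, and consider the exponential functional
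$$A_T=\int_0^Te^{-\xi_t}\,dt,\qquad 0<T\le\infty .$$
When $A_\infty$ is finite, its law is stationary for the generalized Ornstein–Uhlenbeck process $V_t=e^{-\xi_t}(V_0+\int_0^te^{\xi_r}dr)$. For $T<\infty$, the law of $A_T$ is that of $V_T$ with $V_0=0$. Knowing this law is also equivalent to knowing the prices of Asian puts on the asset $e^{-\xi}$, for maturity $T$ and all strikes. Further applications are surveyed by Bertoin and Yor [6] and by Minchev and Savov [15].

Belomestny and Panov [3, 4] estimate the triplet of a subordinator with finite Lévy measure from observations distributed as $A_\infty$, and note that their algorithms extend to two-sided jumps. They start from the recursion [8, 12, 14]
$$\psi(s)\,\mathbb E[A_\infty^s]=s\,\mathbb E[A_\infty^{s-1}],\tag{1}$$
valid when $\operatorname{Re}s>0$ and $\psi(\operatorname{Re}s)>0$. It expresses $\psi$ through the observed law, so identifiability is automatic. On a finite horizon, the counterpart of (1) involves all earlier horizons, and these are not observed. This raises the following question.

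*Does the law of $A_T$, for one fixed $T<\infty$, determine the Lévy triplet of $\xi$?*

The answer has two parts.

1. It does, among all Lévy processes, if $\mathbb E[A_T^k]<\infty$ for every $k\in\mathbb N$ (Theorem 5.1). No growth condition is imposed on the moments, and the moments alone need not determine the triplet.
2. It need not if we only assume $\mathbb E[e^{p|\xi_1|}]<\infty$, however large $p$ is. Arbitrarily close to a suitable subordinator there are families of two-sided compound Poisson processes, of any prescribed dimension, with a common law of $A_T$ (Theorem 5.2). Their members are nevertheless distinguished by $A_\infty$, and by $A_t$ for small $t$.

We have not found this question in the literature. Injectivity problems for the infinite horizon are studied by Behme and Lindner [2]. Work on finite horizons concerns the direct problem: Salminen and Vostrikova [17] give a recursion and formulas for the integer moments, and non-integer moments are treated in [1, 16]. When the negative jumps of $\xi$ are bounded, uniqueness follows quickly from the integer moments and Carlson's theorem. The substance of Theorem 5.1 is the remaining case.

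For uniqueness, we show that the difference of two admissible Laplace exponents is, on the real axis, essentially at most the reciprocal of either of them. This is the critical case of Beurling's comparison between the size of an analytic function on a ray and its maximum modulus [7], which guided our argument. The critical case is resolved with the help of complex moments of $A_T$.

For non-uniqueness, we linearize the map from the Lévy density to the law of $A_T$. Up to a compact operator, the derivative is a direct sum of two Wiener–Hopf operators, so its index is a difference of two zero counts. Near a Poisson process of large intensity this index is large and positive.

Section 2 contains the assumptions, and Section 3 derives the equations for the triplet. The zeros for the Poisson process are counted in Section 4. The main theorems are proved in Section 5, with technical steps deferred to the Appendix.

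## 2. Assumptions on the model

The functional $A_T$ of $\xi$ is $T$ times the functional $A_1$ of $(\xi_{Tt})_{t\ge0}$. We therefore take $T=1$ in all proofs. We work with $X=-\xi$, its Lévy measure $\mu(dx)=\nu(-dx)$, and
$$\Psi(s)=-\psi(s),\qquad M_t(s)=\mathbb E[A_t^s],\qquad s=u+\mathrm iv .$$
Objects attached to a second Lévy process carry a tilde. The constant $C$ may change from line to line, $(s)_k=s(s+1)\cdots(s+k-1)$, and zeros are counted with multiplicity.

### 2.1. Processes with all exponential moments

Uniqueness will be proved under the assumption

**(A1)** $\quad\mathbb E[e^{-u\xi_1}]<\infty$ for all $u>0$.

It restricts only the large negative jumps of $\xi$. Jensen's inequality gives
$$|M_t(s)|\le t^ue^{t\Psi(u)^+},\qquad u\ge1 .\tag{2}$$
Conversely, $A_1\ge e^{X_{1/2}}A'$, where $A'$ is a copy of $A_{1/2}$ independent of $X_{1/2}$. Hence **(A1) holds if and only if all positive moments of $A_1$ are finite.**

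Under (A1), the Lévy–Khinchine formula yields
$$\Psi(s)=\int_{(2,\infty)}e^{sx}\mu(dx)+O\big((1+|v|)^2e^{2u}\big),\qquad u\ge1.\tag{3}$$
If the support of $\mu$ is unbounded above, we put
$$G(u)=\int_{(2,\infty)}e^{ux}\mu(dx),\qquad B=\log G .$$
Then $B$ is smooth and convex, $B'\ge2$, and $B'(u)\to\infty$. It follows that
$$\Psi(u)\sim G(u),\qquad G(u-1)=o(G(u)),\qquad |\Psi(s)|\le C(1+|v|)^2G(u)\quad(u\ge1).\tag{4}$$

**Example.** The compound Poisson processes with Lévy densities $e^{-x^2/2}(1+\varepsilon\sin2\pi x)$, $|\varepsilon|\le1$, satisfy (A1). As in the log-normal moment problem [9], the values $\Psi(k)$, $k\in\mathbb N$, do not depend on $\varepsilon$. By (6) below, neither do the integer moments of $A_T$. Theorem 5.1 shows that the laws of $A_T$ are still all different.

### 2.2. Compound Poisson processes

For $p\ge1$, let $\mathcal E_p$ be the Banach space of real functions $h$ on $\mathbb R$ with
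$$\|h\|=\operatorname{ess\,sup}\frac{|h|}{w}<\infty,\qquad w(x)=\frac{e^{-p|x|}}{1+x^2}.$$
Since $w*w\le Cw$, convolution is a bounded bilinear map on $\mathcal E_p$. Our counterexamples satisfy

**(A2)** $\quad\xi$ is a compound Poisson process without drift, with Lévy density in $\mathcal E_p$.

This implies $\mathbb E[e^{p|\xi_1|}]<\infty$ and $\mathbb E[A_T^p]<\infty$. The jump intensity is denoted by $a=\nu(\mathbb R)$.

## 3. Equations for the Lévy triplet

### 3.1. An equation for the Laplace exponent

Assume (A1) and let $u\ge1$. Take expectations in $A_t^s=s\int_0^te^{X_r}(A_t-A_r)^{s-1}dr$. Independence of increments gives the recursion of [17],
$$M_t(s)=s\int_0^te^{(t-r)\Psi(s)}M_r(s-1)\,dr .\tag{5}$$
By iteration,
$$M_1(k)=k!\int_{r_j\ge0,\ r_1+\dots+r_k\le1}\exp\Big\{\sum_{j=1}^kr_j\Psi(j)\Big\}\,dr_1\cdots dr_k .\tag{6}$$
The right side is strictly increasing in $\Psi(k)$. So the law of $A_1$ determines $\Psi(1),\Psi(2),\dots$ successively.

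### 3.2. An equation for the Lévy measure

Let $X$ be a compound Poisson process without drift. For a finite signed measure $\vartheta$, let $U_k\vartheta$ be the image of $\beta^{k-1}d\beta\,\vartheta(dy)$, $0<\beta<1$, under the map $(\beta,y)\mapsto\log(1-\beta+\beta e^y)$.

Condition on $k$ jumps in $[0,1]$, the first of size $y$ at time $1-\beta$. Then $\beta$ has density $k\beta^{k-1}$, and $A_1=1-\beta+\beta e^yA'$, where $A'$ is an independent functional with $k-1$ jumps. Therefore
$$\operatorname{Law}(\log A_1)=e^{-a}\sum_{k\ge0}Q_k,\qquad Q_0=\delta_0,\quad Q_k=U_k(\mu*Q_{k-1}).$$
The measure $Q_k$ has mass $a^k/k!$. If $\vartheta(\{0\})=0$, then $U_k\vartheta$ has the density
$$U_k\vartheta(x)=e^x\int_{y/x>1}\Big(\frac{e^x-1}{e^y-1}\Big)^{k-1}\frac{\vartheta(dy)}{|e^y-1|}.\tag{7}$$
In particular, $Q_k$ is absolutely continuous for $k\ge1$.

The operator $U_k$ multiplies $e^y-1$ by a factor with weight $\beta^{k-1}$. For $k\ge2$, the corresponding weight of $U_1U_k$ is $(1-\beta^{k-1})/(k-1)$. Thus $U_k=U_1(I-(k-1)U_k)$, and
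$$\operatorname{Law}(\log A_1)=e^{-a}\big(\delta_0+U_1F(\mu)\big),\qquad F(\mu)=\mu+\sum_{k\ge2}\big(I-(k-1)U_k\big)(\mu*Q_{k-1}).\tag{8}$$
Since $F(\mu)$ has total mass $e^a-1$, **the law of $A_1$ depends on $\mu$ only through $F(\mu)$.**

We next extend $F$ to $\mathcal E_p$. For a density $h$, using $\beta=(e^x-1)/(e^y-1)$ as the variable in (7) gives $U_kh(x)=\int\beta^{k-2}e^{x-y}h(y)\,d\beta$, over a subinterval of $(0,1)$. As $p\ge1$, we have $e^{x-y}w(y)\le w(x)$ whenever $y/x>1$. This gives the first bound below, and the second is read directly from (7):
$$\|U_kh\|\le\frac{\|h\|}{k-1}\quad(k\ge2),\qquad |U_1h(x)|\le C\|h\|\Big(w(x)+\log^+\frac1{|x|}\Big).\tag{9}$$
It follows that $\|h_2*U_1h_1\|\le C\|h_1\|\|h_2\|$. The $k$-th term of $F$ is therefore the diagonal of a $k$-linear map on $\mathcal E_p$ of norm at most $C^k/(k-2)!$. Hence $F:\mathcal E_p\to\mathcal E_p$ is real-analytic.

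### 3.3. Linearization at a subordinator

Suppose that $\mu$ is finite with compact support in $(-\infty,0)$, so that $\xi$ is a subordinator. Write $\widehat\vartheta(s)=\int e^{sx}\vartheta(dx)$ and define
$$S_-(s)=\sum_{j\ge0}\widehat Q_j(s)=e^aM_1(s),\qquad S_+(s)=(s+1)\sum_{j,l\ge0}\frac{\widehat Q_j(s)\,\widehat\mu(s)^l}{(s+j+1)_{l+1}} .\tag{10}$$
The function $S_-$ is entire, and $S_+$ is analytic for $u>-1$.

**Proposition 3.1.** *Let $p\ge1$, and let $\mu$ have a bounded density with compact support in $(-\infty,0)$. Suppose that $S_+$ has no zeros on the line $u=p$ and that $S_-$ has none on the line $u=-p$. Then $F'(\mu)$ is a Fredholm operator on $\mathcal E_p$, and*
$$\operatorname{ind}F'(\mu)=\#\{\text{zeros of }S_+\text{ in }u>p\}-\#\{\text{zeros of }S_-\text{ in }u>-p\}.$$

The proof is in the Appendix. We now find a process for which the first count dominates.

## 4. Study of the Poisson process

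Let $\mu=a\delta_{-L}$ with $L>0$, and put $q=e^{-L}$ and $\omega=q^s$. As for the infinite horizon [5], the computation leads to $q$-series.

Given $k$ jumps, $A_1$ is a convex combination of $1,q,\dots,q^k$ with weights uniform on the simplex. By the Hermite–Genocchi formula, $\widehat Q_k(s)=a^kb_k^-/(s+1)_k$, where $b_k^-$ is the divided difference of $x^{s+k}$ at these points. This is a polynomial in $\omega$ of degree at most $k$. It vanishes for $s=-1,\dots,-k$ and equals $1$ for $s=0$. Hence
$$b_k^-=\prod_{j=1}^k\frac{1-\omega q^j}{1-q^j}.$$
With $b_n^+=\sum_{k\le n}b_k^-\omega^{n-k}$, formula (10) becomes
$$S_-(s)=\sum_{n\ge0}\frac{a^nb_n^-}{(s+1)_n},\qquad S_+(s)=\sum_{n\ge0}\frac{a^nb_n^+}{(s+2)_n}.\tag{11}$$
By the $q$-binomial theorem, with $(y;q)_\infty=\prod_{j\ge0}(1-yq^j)$,
$$\sum_{n\ge0}b_n^+y^n=\frac{(\omega qy;q)_\infty}{(1-\omega y)\,(y;q)_\infty}.\tag{12}$$
The pole at $y=1/\omega$ has no counterpart for $b_n^-$. It is the source of the extra zeros of $S_+$.

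**Proposition 4.1.** *Fix an integer $m\ge2$ and let $L=1/(10(m+1))$. As $a\to\infty$, the function $S_-$ has $o(a^2)$ zeros in $u\ge-m$, whereas $S_+$ has at least $a^2/C$ zeros in $u>m$.*

*Proof.* Constants may depend on $m$ but not on $a$.

**1. Zeros of $S_-$.** For $u\ge-m$, the $b_n^-$ are uniformly bounded, and $|s+j|\ge|s|-2m$ for all $j\ge0$. By (11), there is $C_1$ such that, for $a\ge1$,
$$|S_-(s)-1|\le1/2\qquad\text{if }u\ge-m,\ |s|\ge C_1a.\tag{13}$$

Fix an integer $P>m$. If $\tau$ is the time of jump number $P+1$, then $q^P\min(1,\tau)\le A_1\le1$ and $\mathbb E[\tau^{-P}]\le a^P$. So for $u\ge-P$ and large $a$,
$$|S_-(s)|\le e^aq^{-P^2}(1+a^P)\le e^{2a}.$$
Also $S_-(a)\ge1$. Jensen's inequality for the zeros $s_j$ in the half-plane $u>-P$, applied at the point $a$, gives
$$\sum_j\frac12\log\Big(1+\frac{4(a+P)(\operatorname{Re}s_j+P)}{|a-s_j|^2}\Big)\le2a .$$
By (13), each zero with $\operatorname{Re}s_j\ge-m$ contributes at least $(P-m)/((C_1+1)^2a)$ for large $a$. The number of such zeros is thus at most $2(C_1+1)^2a^2/(P-m)$. Since $P$ is arbitrary, it is $o(a^2)$.

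**2. A family of discs.** Let $\ell$ be an integer with $\beta:=2\pi\ell/(La)\in[1/2,3/5]$. There are at least $a/C$ such integers. Put
$$\phi(z)=e^{-Lz}-1+\mathrm i\beta Lz .$$
At $z=m+\frac12-\mathrm i\theta/L$ we have $\operatorname{Re}\phi=q^{m+1/2}\cos\theta-1+\beta\theta$. Since $0.9<q^{m+1/2}<1$, this is negative at $\theta=0$ and positive at $\theta=1/2$. Let $z_\ell$ be an intermediate point with $\operatorname{Re}\phi(z_\ell)=0$.

Consider the discs $s=2\pi\mathrm i\ell/L+z$, $|z-z_\ell|\le1/4$. They are disjoint and lie in $u>m$. On them
$$\omega=e^{-Lz},\qquad q^{m+3/4}\le|\omega|\le q^{m+1/4},\qquad\operatorname{Re}\omega\ge\tfrac12,\qquad v=\beta a+O(1).$$
It suffices to find $a/C$ zeros of $S_+$ in each disc.

**3. Asymptotics of $S_+$.** Fix $J>m$ with $q^J\le1/8$. Taking residues in (12) inside the circle $|y|=q^{-J-1/2}$, we obtain, uniformly on the above annulus,
$$b_n^+=R_*(\omega)\,\omega^n+\sum_{j=0}^JR_j(\omega)\,q^{jn}+O(8^{-n}).$$
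The coefficients are analytic near the annulus, and two of them have no zeros there:
$$R_*=\frac{(q;q)_\infty}{(1/\omega;q)_\infty},\qquad R_0=\frac{(\omega q;q)_\infty}{(1-\omega)(q;q)_\infty}.$$
Since $|(s+2)_n|\ge(a/4)^n$, the remainder contributes $O(1)$ to $S_+$. For $\operatorname{Re}\zeta\ge a/C$,
$$\sum_{n\ge0}\frac{\zeta^n}{(s+2)_n}=(s+1)e^\zeta\int_0^1r^se^{-\zeta r}dr=\Gamma(s+2)\zeta^{-s-1}e^\zeta+O(1),$$
because extending the integral to $(0,\infty)$ costs $O(|s|/\operatorname{Re}\zeta)$.

We apply this with $\zeta=a\omega$ and $\zeta=aq^j$. The principal logarithm of $\omega$ is $-Lz$. Moreover, $|\Gamma(s+2)|\ge e^{-\pi v/2}/C$ and $\pi\beta/2<0.95$. Therefore
$$\frac{S_+(s)}{R_0\,\Gamma(s+2)\,a^{-s-1}e^a}=1+e^{\chi(z)}+O(e^{-a/C}),\qquad\chi(z)=a\phi(z)+Lz(z+1)+\log\frac{R_*}{R_0}.$$

**4. Counting.** We have $\operatorname{Re}\chi(z_\ell)=O(1)$. For large $a$,
$$\operatorname{Re}\chi'=-aL\operatorname{Re}\omega+O(1)\le-aL/3 .$$
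So $\chi$ is univalent on the disc, and its image contains the disc of radius $aL/12$ about $\chi(z_\ell)$. The latter contains at least $a/C$ disjoint unit discs centred at odd multiples of $\pi\mathrm i$. On their boundaries $|1+e^\chi|\ge1/4$. By Rouché's theorem, each of them yields a zero of $S_+$. ∎

## 5. Theoretical study

**Theorem 5.1.** *Let $0<T<\infty$ and let $\xi$ satisfy (A1). If $\tilde\xi$ is any Lévy process for which $\tilde A_T$ and $A_T$ have the same law, then $\tilde\xi$ and $\xi$ have the same Lévy triplet.*

*Proof.* **1. Reduction.** By Section 2.1, $\tilde\xi$ also satisfies (A1). The function $f=\Psi-\tilde\Psi$ is analytic for $u>0$ and continuous for $u\ge0$. We must show that $f\equiv0$.

By (6), $f$ vanishes at the positive integers. We use Carlson's theorem [18] in the following form: a function analytic on $u\ge1$ that vanishes at the positive integers and is $O((1+|v|)^2e^{Cu})$ vanishes identically.

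By (3), the support of $\mu$ is bounded above if and only if $\Psi(k)$ grows at most exponentially. So this holds for both of $\mu,\tilde\mu$ or for neither. In the first case, (3) and Carlson's theorem finish the proof. From now on both supports are unbounded above, and we suppose that $f\not\equiv0$.

**2. A bound on the real axis.** By (4), Lemma 6.1 applies to both processes at large real $s=u$. With $\lambda=\Psi(u)$ and $\tilde\lambda=\tilde\Psi(u)$, it gives
$$(\lambda-u\log\lambda)-(\tilde\lambda-u\log\tilde\lambda)=\tilde\eta(u)-\eta(u).$$
Since $\lambda,\tilde\lambda\ge2u$, we get $|f(u)|\le2|\eta(u)-\tilde\eta(u)|\le4$. Thus $f$ is bounded on $[1,\infty)$ and $\tilde G\sim G$. Consequently, for each $k$ in (16),
$$\Big|\frac{\Psi(u-k)}{\lambda}-\frac{\tilde\Psi(u-k)}{\tilde\lambda}\Big|\le\frac{|f(u-k)|}{\tilde\lambda}+\frac{|\Psi(u-k)|\,|f(u)|}{\lambda\tilde\lambda}\le\frac C{G(u)} .$$
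Now (16) improves the bound to $|f(u)|\le Cu/G(u)$. For $g(s)=f(s)/s$ and $u\ge1$ we therefore have
$$|g(u)|\le\frac C{G(u)},\qquad|g(s)|\le C(1+|v|)^2G(u).\tag{14}$$

Bounds of this form do not by themselves restrict growth, as the function $\exp(-e^s)$ shows. The next step excludes such behaviour.

**3. For every $H\ge1$, $B(u)=O(e^{\pi u/H})$.** Take $\delta$ and $u_1$ from Lemma 6.2, with this $H$ and $K=2e^8$. Choose $\tau_0>0$ such that $g(u_1+H\zeta_0)\ne0$, where $\zeta_0=\tau_0+\mathrm i/2$. For $0<\alpha\le1/4$ put
$$z(\zeta)=u_1+H\,\frac{1-e^{-\alpha\zeta}}{\alpha},\qquad\operatorname{Re}\zeta\ge0,\quad0\le\operatorname{Im}\zeta\le1 .$$
The image of this half-strip is a bounded sector in $\{u\ge u_1,\ 0\le v\le H\}$. Below, constants do not depend on $\alpha$.

Seen from $\zeta_0$, the harmonic measure of the half-strip has the same density on both horizontal sides, namely
$$k(\tau)=\frac1{2\cosh\pi(\tau-\tau_0)}-\frac1{2\cosh\pi(\tau+\tau_0)} .$$
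It satisfies $k(\tau)\le Ce^{-\pi\tau}$ for $\tau>0$ and $k(\tau)\ge e^{-\pi\tau}/C$ for $\tau\ge1$. On the vertical side, $|g\circ z|\le C$. By subharmonicity,
$$\log|g(z(\zeta_0))|\le C+\int_0^\infty D(\tau)k(\tau)\,d\tau,\qquad D(\tau)=\log\big|g(z(\tau))\,g(z(\tau+\mathrm i))\big| .\tag{15}$$

Let $N(\tau)=B'(z(\tau))$, a bounded non-decreasing function. We have $\operatorname{Re}z(\tau+\mathrm i)=z(\tau+\varepsilon)$ with $\varepsilon=-\alpha^{-1}\log\cos\alpha\le\alpha$. So (14) gives, for all $\tau>0$,
$$D(\tau)\le C+B(z(\tau+\varepsilon))-B(z(\tau))\le C+\alpha He^{-\alpha\tau}N(\tau+1).$$

Call $\tau\ge1$ *regular* if $N(\tau+1)\le KN(\tau-1)$. For $u=z(\tau+\varepsilon)$ and $R=e^{-\alpha\tau}/4$, both points $u\pm R$ lie in $[z(\tau-1),z(\tau+1)]$. At a regular $\tau$, Lemma 6.2 therefore applies to $s=z(\tau+\mathrm i)$. It improves the last bound to
$$D(\tau)\le C+\alpha He^{-\alpha\tau}N(\tau+1)-\tfrac\delta4e^{-\alpha\tau}N(\tau-1).$$

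Put $J_\alpha=\int_0^\infty N(\tau)e^{-(\pi+\alpha)\tau}d\tau<\infty$. Then
$$\int_0^\infty N(\tau+1)e^{-(\pi+\alpha)\tau}d\tau\le e^4J_\alpha,\qquad\int_1^\infty N(\tau-1)e^{-(\pi+\alpha)\tau}d\tau\ge e^{-4}J_\alpha .$$
The irregular points contribute at most $e^4J_\alpha/K=e^{-4}J_\alpha/2$ to the second integral. Hence (15) yields
$$\log|g(z(\zeta_0))|\le C+(C\alpha-C^{-1})J_\alpha .$$
As $\alpha\to0$, the left side tends to the finite number $\log|g(u_1+H\zeta_0)|$, so $J_\alpha$ stays bounded. By Fatou's lemma, $\int_0^\infty B'(u_1+H\tau)e^{-\pi\tau}d\tau<\infty$. This proves the claim.

**4. Conclusion.** Fix $v_0>0$ and consider $\Theta(s)=g(s+\mathrm iv_0)\,g(s-\mathrm iv_0)$ on the half-strip $u\ge1$, $|v|\le v_0$. On each horizontal side, one of the two factors is evaluated on the real axis. By (14), $|\Theta|\le C(1+v_0)^4$ on the whole boundary, with $C$ independent of $v_0$.

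Step 3 with $H>2v_0$ shows that $\log^+|\Theta|=O(e^{\pi u/H})$ inside. The Phragmén–Lindelöf principle then extends the boundary bound to the half-strip. Since $\Theta(u)=|g(u\pm\mathrm iv_0)|^2$, we obtain $|g(s)|\le C(1+|v|)^2$ for all $u\ge1$. Carlson's theorem gives $g\equiv0$, a contradiction. ∎

**Theorem 5.2.** *Let $0<T<\infty$, $p_0\ge1$ and $d\in\mathbb N$. There exist $p\ge p_0$, a smooth function $\nu^\circ\ge0$ with compact support in $(0,\infty)$, and an open set $\mathcal O\subset\mathcal E_p$ of positive functions whose closure contains $\nu^\circ$, with the following property.*

*Every $\nu\in\mathcal O$ lies on a real-analytic submanifold of $\mathcal O$, of dimension at least $d$, such that all driftless compound Poisson processes with Lévy densities on this submanifold have the same law of $A_T$.*

*Proof.* We argue with the reflected densities $\mu$.

**1. A density with large index.** Take an integer $m\ge p_0+1$. By Proposition 4.1, we can fix $a$ so that, for $\mu=a\delta_{-L}$, the number of zeros of $S_+$ in $u>m$ exceeds the number of zeros of $S_-$ in $u\ge-m$ by at least $d$.

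Let $\mu^\varepsilon$ be a smooth non-negative density of mass $a$ supported in $[-L-\varepsilon,-L+\varepsilon]$, where $\varepsilon<L$. Then $Q_k^\varepsilon\to Q_k$ in $L^1$ as $\varepsilon\to0$. For $k=1$ this follows from (7). For larger $k$ it follows by induction, from the continuity of translations and the boundedness of $U_k$ in $L^1$.

The measure $Q_k^\varepsilon$ has mass $a^k/k!$ and support in $[-2Lk,0]$. Hence $S_-^\varepsilon\to S_-$ uniformly on every right half-plane, and $S_+^\varepsilon\to S_+$ locally uniformly in $u>0$. By (13) and Hurwitz's theorem, the excess of at least $d$ zeros persists for some $\mu^\circ=\mu^\varepsilon$.

Choose $p\in(m-1,m)$ so that the two lines in Proposition 3.1 carry no zeros. Then $F'(\mu^\circ)$ is Fredholm on $\mathcal E_p$, with index at least $d$.

**2. Positive densities.** The Fredholm property and the index are stable under small perturbations. They therefore persist on an open ball $\mathcal U$ about $\mu^\circ$. We take the ball so small that $\int(1-e^x)h(x)\,dx>0$ for all $h\in\mathcal U$. The set
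$$\mathcal U_+=\{h\in\mathcal U:\operatorname{ess\,inf}(h/w)>0\}$$
is open and contains $\mu^\circ+\varepsilon w$ for all small $\varepsilon>0$.

**3. Level sets.** In any non-empty open subset of $\mathcal U_+$, choose a point $h_0$ at which $\dim\ker F'$ is minimal. Let $\mathcal N$ and $\mathcal R$ be the kernel and the range of $F'(h_0)$, and let $\Pi_{\mathcal N}$, $\Pi_{\mathcal R}$ be bounded projections onto them. Note that $\dim\mathcal N\ge d$.

By the inverse function theorem, $(n,r)=(\Pi_{\mathcal N}h,\Pi_{\mathcal R}F(h))$ are analytic coordinates near $h_0$. In these coordinates $F=r+\varphi(n,r)$, where $\varphi$ takes values in $\ker\Pi_{\mathcal R}$. Thus $\dim\ker F'=\dim\ker\partial_n\varphi$, and minimality forces $\partial_n\varphi=0$ near $h_0$.

So on a neighbourhood of $h_0$, the map $F$ is constant along the manifolds $\{r=\text{const}\}$. By (8), so is the law of $A_1$. The union of all these neighbourhoods is open and dense in $\mathcal U_+$. Its reflection is the required set $\mathcal O$. ∎

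For driftless compound Poisson processes, this phenomenon needs a sufficiently long horizon.

**Proposition 5.3.** *Let $\xi,\tilde\xi$ be compound Poisson processes without drift, and suppose that $aT\le1/4$. If $A_T$ and $\tilde A_T$ have the same law, then $\nu=\tilde\nu$.*

*Proof.* The atom in (8) gives $\tilde a=a$. By (7), $U_1$ is injective on measures without an atom at $0$, so $F(\mu)=F(\tilde\mu)$. In total variation, $U_k$ has norm at most $1/k$. Therefore
$$\|\mu-\tilde\mu\|_{TV}\le\sum_{k\ge2}\frac{(2k-1)a^{k-1}}{(k-1)!}\,\|\mu-\tilde\mu\|_{TV}=\big((2a+1)e^a-1\big)\|\mu-\tilde\mu\|_{TV}.$$
The last factor is less than $1$ for $a\le1/4$. ∎

**Remark 5.4.** The processes constructed in Theorem 5.2 have $\psi(1)>0$, so (1) recovers $\psi$ from the law of $A_\infty$. Hence two members of one family have different laws of $A_t$ for $t\le1/(4a)$ and for $t=\infty$, but the same law for $t=T$. We do not know whether counterexamples exist with $\sigma>0$, or in the martingale case $\psi(1)=0$.

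**Corollary 5.5.** *Suppose that $n$ independent copies of $A_T$ are observed.*

*(i) Let $\mathcal K$ be a weakly compact set of infinitely divisible laws that contains the law of $\xi_1$, and let $\xi$ satisfy (A1). Consider any estimator minimizing, over $\mathcal K$, the Lévy distance between the law of the functional and the empirical law. It converges weakly to the law of $\xi_1$, almost surely.*

*(ii) For each $p\ge1$ there is $\zeta>0$ such that, for every $n$ and every estimator $\hat\nu_n$,*
$$\sup_{\text{(A2)}}\ \mathbb P\big\{\|\hat\nu_n-\nu\|_{L^1}\ge\zeta\big\}\ge\tfrac12 .$$

*Proof.* Weak convergence at time $1$ implies convergence of Lévy processes in the Skorokhod topology [10, Corollary VII.3.6]. So the law of $A_T$ is a continuous function on $\mathcal K$. Almost surely, every limit point of the estimator then reproduces the law of $A_T$, and Theorem 5.1 gives (i).

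For (ii), take two different densities with the same law of $A_T$ from Theorem 5.2, and let $\zeta$ be half their $L^1$ distance. ∎

## 6. Appendix. Additional proofs

**Lemma 6.1.** *Assume (A1), let the support of $\mu$ be unbounded above, and fix $H>0$. There are $\Lambda_0$ and $u_0$ with the following property. Let $u\ge u_0$ and $|v|\le H$, and suppose that $\lambda=\Psi(s)$ satisfies*
$$\operatorname{Re}\lambda\ge\Lambda_0G(u-1),\qquad|\lambda|\le(\operatorname{Re}\lambda)^{5/4}.$$
*Then $M_1(s)=\Gamma(s+1)\exp\{\lambda-s\log\lambda+\eta(s)\}$, where $|\eta(s)|\le1$ and, with $n=\lfloor u\rfloor-1$,*
$$\eta(s)=-\sum_{k=1}^{n-1}\log\Big(1-\frac{\Psi(s-k)}\lambda\Big)+O\Big(\frac{|\lambda|^3}{(\operatorname{Re}\lambda)^4}\Big).\tag{16}$$

*Proof.* By (4) and $B'\ge2$, we can choose $\Lambda_0$ so that $\sum_{k=1}^n|\Psi(s-k)|$ and $\max_{[1,u-1]}\Psi$ are both at most $\operatorname{Re}\lambda/4$. For large $u_0$ we also have $u\le\log\operatorname{Re}\lambda$.

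Put $s_0=s-n$, so that $1\le\operatorname{Re}s_0<2$. Write the integral in (5), with $t=1$, as $\int_0^\infty-\int_1^\infty$. Taking Laplace transforms in (5) repeatedly, we get
$$e^{-\lambda}M_1(s)=s\prod_{k=1}^{n-1}\frac{s-k}{\lambda-\Psi(s-k)}\int_0^\infty e^{-\lambda r}M_r(s_0)\,dr-s\int_1^\infty e^{-\lambda r}M_r(s-1)\,dr .$$

For $Z=A_r/r$ we have $|Z^{s_0}-1-s_0(Z-1)|\le C(Z-1)^2$. Jensen's inequality gives $|\mathbb EZ-1|+\mathbb E(Z-1)^2\le Cre^{Cr}$. Thus $M_r(s_0)=r^{s_0}(1+O(re^{Cr}))$, and
$$\int_0^\infty e^{-\lambda r}M_r(s_0)\,dr=\frac{\Gamma(s_0+1)}{\lambda^{s_0+1}}\Big(1+O\Big(\frac{|\lambda|^3}{(\operatorname{Re}\lambda)^4}\Big)\Big).$$
The first term of $e^{-\lambda}M_1(s)$ therefore has the asserted form, and its modulus is at least $|\lambda|^{-u}/C$. By (2), the second term is $O(e^{-\operatorname{Re}\lambda/2})$. Since $u\le\log\operatorname{Re}\lambda$, it is absorbed in the relative error.

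Finally, the sum in (16) has modulus at most $1/3$, and the error is $O((\operatorname{Re}\lambda)^{-1/4})$. So $|\eta(s)|\le1$ for large $u_0$. ∎

The next proof uses the Beurling estimate [13, Section 3.8]. Let $\mathbb D(s,r)$ be the disc with centre $s$ and radius $r$. If a path $\gamma$ joins $\mathbb D(s,\rho)$ to the circle $\partial\mathbb D(s,r)$, then the harmonic measure of this circle in $\mathbb D(s,r)\setminus\gamma$, seen from any point of $\mathbb D(s,\rho)$, is at most $C_0\sqrt{\rho/r}$. Here $C_0$ is an absolute constant.

**Lemma 6.2.** *Let $\xi,\tilde\xi$ satisfy (A1), with $\mu,\tilde\mu$ of support unbounded above, $M_1=\tilde M_1$ and $\tilde G\sim G$. Put $f=\Psi-\tilde\Psi$ and fix $H,K\ge1$. There are $\delta\in(0,1)$, $u_1\ge2$ and $C$ such that*
$$|f(s)|\le C\,G(u-\delta R)$$
*whenever $u\ge u_1$, $|v|\le H$, $0<R\le1/2$ and $B'(u+R)\le KB'(u-R)$.*

*Proof.* **1. Scales.** Put $N=B'(u-R)$ and $r=R/(20K)$. Let $\rho=\kappa r$, where $\kappa\le1/6$ is fixed so that $C_0\sqrt{3\kappa}\le1/(4K)$. We prove the lemma with $\delta R=\rho$.

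For large $u$ we have $B(u-R)\ge0$, and so
$$B(u+r)-B(u-r)\le2rKN=RN/10,\qquad B(u-r)\ge RN/2 .$$
In particular, $G(u+r)\le G(u-r)^{6/5}$.

Set $\Lambda=\Lambda_1G(u-r)$ with a large constant $\Lambda_1$. For large $u_1$ we have $u\le\log\Lambda$. By (4), $|\Psi|$ and $|\tilde\Psi|$ are at most $\Lambda^{5/4}$ on the closure of $\mathbb D(s,r)$. Hence Lemma 6.1, with $H+1$, applies to either process at each point of this closed disc where its exponent has real part at least $\Lambda$.

**2. Both real parts are small near $s$.** Suppose that $\operatorname{Re}\Psi\le2\Lambda$ and $\operatorname{Re}\tilde\Psi\le2\Lambda$ on $\mathbb D(s,3\rho)$. The Borel–Carathéodory inequality on $\mathbb D(s-\rho,2\rho)$ gives
$$|\Psi(s)|\le4\Lambda+3|\Psi(s-\rho)|\le CG(u-\rho).$$
The same holds for $\tilde\Psi$, and the claim follows.

**3. One real part is large near $s$.** Otherwise we may assume that $\operatorname{Re}\Psi>2\Lambda$ at some point of $\mathbb D(s,3\rho)$, the other case being symmetric. By the maximum principle, a path $\gamma$ on which $\operatorname{Re}\Psi>2\Lambda$ joins this point to $\partial\mathbb D(s,r)$ within the disc.

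Lemma 6.1 gives $|M_1|\ge e^{3\Lambda/2}$ on $\gamma$. At a point $s'$ of the disc with $\operatorname{Re}\tilde\Psi(s')\le\Lambda$, (2) and (5) give $|\tilde M_1(s')|\le|s'|e^\Lambda<e^{3\Lambda/2}$. Since $M_1=\tilde M_1$, it follows that $\operatorname{Re}\tilde\Psi>\Lambda$ on $\gamma$.

So Lemma 6.1 applies to both processes on $\gamma$. The functions $\eta,\tilde\eta$ are continuous there, being logarithms of continuous functions with modulus of the logarithm at most $1$. The expression
$$f(s')-s'\log\Psi(s')+s'\log\tilde\Psi(s')+\eta(s')-\tilde\eta(s')$$
is thus continuous on $\gamma$ with values in $2\pi\mathrm i\mathbb Z$, and equals a constant $z_0$. Hence $|f-z_0|\le Cu\log\Lambda\le\Lambda$ on $\gamma$. Together with (4), this also gives $|f-z_0|\le CG(u+r)$ on the closed disc.

By the two-constants theorem and the Beurling estimate, on $\mathbb D(s,3\rho)$ we have
$$\log|f-z_0|\le C+B(u-r)+\frac{2rKN}{4K}\le C+B(u-r/2).$$
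Using this at $s$ and at $s-\rho$, we conclude that
$$|f(s)|\le|f(s-\rho)|+CG(u-r/2)\le CG(u-\rho).\qquad∎$$

The last proof uses Krein's theorem [11]. Let $\kappa\in L^1(\mathbb R)$, and suppose that the symbol $1+\int e^{\mathrm ivx}\kappa(x)\,dx$ has no real zeros. Then $\varphi\mapsto\varphi+\int_0^\infty\kappa(\cdot-y)\varphi(y)\,dy$ is Fredholm on $L^\infty(0,\infty)$. Its index is minus the winding number of the symbol as $v$ increases along $\mathbb R$.

*Proof of Proposition 3.1.* **1. The derivative.** By (8) and (9), $F'(\mu)=I+\sum_{k\ge2}\sum_{j=1}^kK_{kj}$, with convergence in operator norm. The function $K_{kj}h$ is obtained from $h*Q_{j-1}$ by applying $g\mapsto\mu*U_ig$ successively for $i=j,\dots,k-1$, and then applying $I-(k-1)U_k$.

**2. Behaviour at infinity.** Let $e_i(x)=e^{ix}1_{\{x<0\}}$ for integers $i\ge1$, so that $\widehat e_i(s)=1/(s+i)$. If $g=O(w)$ at infinity, then (7) shows that
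$$U_ig(x)=e_i*g(x)+O(e^{-x}w(x))\quad(x\to+\infty),\qquad U_ig(x)=O(e^{x}w(x))\quad(x\to-\infty).$$
Errors of this size are preserved by each $U_i$ and by convolution with the compactly supported $\mu$. Consequently,
$$K_{kj}h(x)=\kappa_{kj}^\pm*h(x)+O\big(e^{-|x|}w(x)\|h\|\big),\qquad x\to\pm\infty,$$
where
$$\kappa_{kj}^-=1_{\{j=k\}}\,Q_{k-1},\qquad\kappa_{kj}^+=(\delta_0-(k-1)e_k)*(\mu*e_{k-1})*\dots*(\mu*e_j)*Q_{j-1}.$$
These kernels are integrable functions that vanish on $(0,\infty)$, and $\kappa_{kj}^-$ has compact support.

Identify $\mathcal E_p$ with $L^\infty(\mathbb R)$ through $h=w\varphi$, and define
$$W_{kj}\varphi(x)=\int_{\pm y>0}e^{\pm p(x-y)}\kappa_{kj}^\pm(x-y)\,\varphi(y)\,dy\qquad\text{for }\pm x>0 .$$
For fixed $z$, we have $w(x-z)/w(x)\to e^{\pm pz}$ as $x\to\pm\infty$. By dominated convergence, $\Delta\varphi:=w^{-1}K_{kj}(w\varphi)-W_{kj}\varphi$ tends to $0$ at $\pm\infty$, uniformly over $\|\varphi\|_\infty\le1$.

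**3. The operator $\Delta$ is compact.** The unit ball of $L^\infty$ is weak-$*$ sequentially compact. By Step 2, it therefore suffices to show that $\Delta\varphi_n\to0$ locally uniformly whenever $\varphi_n$ is bounded and tends weak-$*$ to $0$. Put $h_n=w\varphi_n$.

Translates of an integrable function by a bounded set form a relatively compact subset of $L^1$. Hence $W_{kj}\varphi_n\to0$ locally uniformly, and so does $h_n*Q_{j-1}$ for $j\ge2$. For $j=1$, (7) and (9) show that $U_1h_n\to0$ in $L^1$ by dominated convergence, so $\mu*U_1h_n\to0$ uniformly.

The remaining operations are convolution with $\mu$ and the operators $U_i$ with $i\ge2$. Each preserves locally uniform convergence to $0$ for sequences bounded in $\mathcal E_p$. For $U_i$, split the function at $|y|=R$: the inner part tends to $0$ in norm, and by (7) the outer part contributes $O(e^x\int_{|y|>R}w)$. This proves compactness.

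**4. The index.** The $L^1$ norms of $e^{\pm px}\kappa_{kj}^\pm(x)$ are at most $C^k/(k-1)!$, so the series $\sum W_{kj}$ converges in norm. Up to a compact operator, $F'(\mu)$ is thus the direct sum of two Wiener–Hopf operators, one on each half-line. Since
$$\widehat\kappa_{kj}^+(s)=\frac{(s+1)\,\widehat\mu(s)^{k-j}\,\widehat Q_{j-1}(s)}{(s+j)_{k-j+1}},$$
comparison with (10) shows that the symbol on $(0,\infty)$ is $S_+(p+\mathrm iv)$. After reflection, the symbol on the negative half-line is $S_-(-p-\mathrm iv)$.

All kernels vanish on $(0,\infty)$. By the Riemann–Lebesgue lemma, $S_\pm(s)\to1$ as $|s|\to\infty$ in $u\ge\pm p$. Each $S_\pm$ therefore has a finite number $N_\pm$ of zeros in its half-plane. By the argument principle, the two symbols have winding numbers $-N_+$ and $N_-$. Krein's theorem gives $\operatorname{ind}F'(\mu)=N_+-N_-$. ∎

## References

1. A. Barker and M. Savov. Bivariate Bernstein–gamma functions and moments of exponential functionals of subordinators. *Stochastic Process. Appl.* 131 (2021).
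2. A. Behme and A. Lindner. On exponential functionals of Lévy processes. *J. Theoret. Probab.* 28 (2015).
3. D. Belomestny and V. Panov. Statistical inference for exponential functionals of Lévy processes. arXiv:1312.4731 (2013).
4. D. Belomestny and V. Panov. Statistical inference for generalized Ornstein–Uhlenbeck processes. *Electron. J. Stat.* 9 (2015).
5. J. Bertoin, P. Biane and M. Yor. Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. *Progr. Probab.* 58 (2004).
6. J. Bertoin and M. Yor. Exponential functionals of Lévy processes. *Probab. Surv.* 2 (2005).
7. A. Beurling. Some theorems on boundedness of analytic functions. *Duke Math. J.* 16 (1949).
8. P. Carmona, F. Petit and M. Yor. On the distribution and asymptotic results for exponential functionals of Lévy processes. In *Exponential Functionals and Principal Values Related to Brownian Motion*, Madrid, 1997.
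9. C. C. Heyde. On a property of the lognormal distribution. *J. Roy. Statist. Soc. B* 25 (1963).
10. J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
11. M. G. Krein. Integral equations on a half-line with kernel depending upon the difference of the arguments. *Amer. Math. Soc. Transl. (2)* 22 (1962).
12. A. Kuznetsov, J. C. Pardo and M. Savov. Distributional properties of exponential functionals of Lévy processes. *Electron. J. Probab.* 17 (2012).
13. G. F. Lawler. *Conformally Invariant Processes in the Plane.* Amer. Math. Soc., 2005.
14. K. Maulik and B. Zwart. Tail asymptotics for exponential functionals of Lévy processes. *Stochastic Process. Appl.* 116 (2006).
15. M. Minchev and M. Savov. Recent developments in exponential functionals of Lévy processes. arXiv:2510.19114 (2025).
16. Z. Palmowski, H. Sariev and M. Savov. Moments of exponential functionals of Lévy processes on a deterministic horizon – identities and explicit expressions. *Bernoulli* 30 (2024).
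17. P. Salminen and L. Vostrikova. On exponential functionals of processes with independent increments. *Theory Probab. Appl.* 63 (2018).
18. E. C. Titchmarsh. *The Theory of Functions*, 2nd ed. Oxford Univ. Press, 1939.
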